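# Crime Aggregation and Witness Credibility: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pei and Strulovici (2020) study a potential offender, two witnesses who fear retaliation, and a judge who convicts on the probability that some offense took place. Their main theorem says that under a severe punishment, offenses are negatively correlated, reports are almost uninformative, and the probability of an offense almost reaches the standard of proof. I give a short proof with explicit punishment thresholds, covering every equilibrium and every fixed positive fraction of behavioral witnesses. It bypasses the characterization of conviction probabilities and the symmetry argument of the original proof. I also show that the threshold for the last two conclusions must depend on the behavioral fraction, so a reading of the theorem that is uniform in this fraction is false. Uniformity does hold among equilibria in which a lone accusation never convicts.

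**Keywords:** deterrence, witness credibility, pivotal reports, order of limits.
**JEL Codes:** D82, D83, K42.

## 1 Introduction

A judge can be confident that a defendant did something wrong without being confident of any single charge. If two independent accusations are each true with probability 0.7, neither meets a standard of 0.9, although at least one is true with probability 0.91. The *Aggregate Probabilities Principle* (APP) of Harel and Porat (2009) convicts such a defendant.

Pei and Strulovici (2020, henceforth PS) ask how offenders and witnesses respond to this rule. By their Theorem 1, a large punishment makes the two possible offenses negatively correlated, drains testimony of information, and fails to deter.

Their proof begins by determining the form of all equilibria. It shows that conviction requires two accusations, through three cases with separate chains of estimates (their Online Appendix F). It then proves that equilibria are symmetric (Supplementary Appendix I), and finally takes limits in the symmetric equilibrium conditions (Appendix C).

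The proof below needs none of these stages. It starts from the fact that *the same pivot probability governs the offender and the witness*. Suppose that an offense raises its witness's probability of accusing by $\Delta$, and that her accusation raises the probability of conviction by $D$. If the offense is worth 1 and the punishment is $L$, it is committed only if $L\Delta D\le 1$. But a witness who fears retaliation rarely chooses to accuse when $D$ is small. Together these facts give

$$\Delta\le \Phi(b+c-c\rho L\Delta),$$

where $\Phi$ is the distribution function of her taste shock and $b,c,\rho$ are positive constants. Hence $\Delta$ vanishes as $L$ grows, and the conclusions on informativeness and deterrence follow at once. Negative correlation takes two further short arguments: one excludes double offenses, and the other shows that each single offense occurs.

One quantifier needs care. In the model, a fraction $1-\delta$ of witnesses report at random. I prove the theorem for every $\delta\in(0,1)$, with thresholds that depend on $\delta$, as do the bounds in PS's Online Appendix F. However, the wording of their statements 2 and 3, and a footnote that sends $\delta\to1$ before $L\to\infty$, suggest a single threshold for all $\delta$. That stronger claim is false. Section 4 gives a counterexample, and proves the claim for equilibria in which conviction requires two accusations.

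**Related Literature:** The model and Theorem 1 are due to PS. So are several ingredients that I rederive: the cutoff formulas, the criterion for offenses to be substitutes, and the monotonicity of the judge's posterior. Step 3 below uses their idea that bounded, well-separated cutoffs deter too much. Step 4 takes its use of properness from their Supplementary Appendix I, and extends a comparison made there to judges who may convict on one accusation. What I add is the displayed inequality, the shorter route it allows, and the analysis of uniformity in $\delta$.

PS have since revised their project, and the online appendix of a later version (Pei and Strulovici 2024) retains the three-case analysis. I know of no shorter earlier proof. All claims here concern the 2020 formulation.

## 2 Model

### 2.1 Baseline Model

A principal chooses offenses $\theta=(\theta_1,\theta_2)\in\{0,1\}^2$. Agent $i\in\{1,2\}$ observes $\theta_i$ and a normally distributed shock $\omega_i$ with mean $\mu$ and cdf $\Phi$. The agents simultaneously choose reports $a_i\in\{0,1\}$, where $a_i=1$ is an accusation. A judge sees $a=(a_1,a_2)$ and convicts ($s=1$) with probability $q(a)$. Throughout, $j$ denotes the agent other than $i$.

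**Types and Payoffs:** The principal receives $\theta_1+\theta_2-sL$, where $L>0$. With probability $\delta\in(0,1)$, agent $i$ is strategic and receives

$$(1-s)(\omega_i-b\theta_i-ca_i),\qquad b,c>0.$$

Otherwise she is behavioral and accuses with probability $\alpha\in(0,1)$, whatever she observes. All shocks and types are independent.

**Conviction Rule:** Let $\bar\theta=\max\{\theta_1,\theta_2\}$ and fix $\pi^*\in(0,1)$. Under APP, $q(a)=1$ if $\Pr(\bar\theta=1\mid a)>\pi^*$, and $q(a)=0$ if $\Pr(\bar\theta=1\mid a)<\pi^*$. Because of behavioral agents, every $a$ has positive probability under every $\theta$. The posterior odds of guilt equal the prior odds times the *informativeness*

$$\mathcal I(a)=\frac{\Pr(a\mid\bar\theta=1)}{\Pr(a\mid\bar\theta=0)}.$$

**Solution Concept:** As in PS, an *equilibrium* is a proper equilibrium (Myerson 1978) that satisfies two refinements.

**Refinement 1.** $q(0,0)=0$.

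**Refinement 2.** For each $i$, $q$ is nondecreasing in $a_i$, and strictly increasing in $a_i$ for some value of $a_j$.

I use only the following consequences of properness. The principal best responds. At both values of $\theta_i$, a strategic agent best responds to a belief about $\theta_j$ that depends only on $\theta_i$ and obeys Bayes' rule where possible. Finally, costlier mistakes are infinitely less likely:

**(P)** If $\Pr(\theta_i=1)=0$ and the principal strictly prefers one of the two profiles with $\theta_i=1$ to the other, then agent $i$ is certain of the preferred profile when she sees $\theta_i=1$.

### 2.2 Incentives

Write $q_1=q(1,0)$, $q_2=q(0,1)$ and $\kappa=q(1,1)-q_1-q_2$. Suppose that agent $j$ accuses with probability $z\in(0,1)$. If $i$ is silent, the conviction probability is $q_jz$. Her accusation raises it by the *pivot probability*

$$D_i(z)=q_i+\kappa z=(1-z)q_i+z\big(q(1,1)-q_j\big),$$

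which lies in $(0,1]$ by Refinement 2. Her gain from accusing is $(b\theta_i-\omega_i)D_i(z)-c\,(1-q_jz-D_i(z))$. She therefore accuses when $\omega_i$ is below $b\theta_i-cK_i(z)$, where

$$K_i(z)=\frac{1-q_jz}{D_i(z)}-1\ \ge 0. \tag{2.1}$$

Let $z_i^*$ and $z_i^{**}$ be the probabilities she assigns to $a_j=1$ when $\theta_i=1$ and when $\theta_i=0$. Her corresponding cutoffs are

$$\omega_i^*=b-cK_i(z_i^*),\qquad \omega_i^{**}=-cK_i(z_i^{**}). \tag{2.2}$$

With $\Psi=\delta\Phi+(1-\delta)\alpha$, she accuses with probability $x_i=\Psi(\omega_i^*)$ if $\theta_i=1$, and $y_i=\Psi(\omega_i^{**})$ if $\theta_i=0$. Put $\Delta_i=x_i-y_i$. No cutoff exceeds $b$, and $z_i^*,z_i^{**}$ are averages of $x_j$ and $y_j$. Hence

$$x_i,\ y_i,\ z_i^*,\ z_i^{**}\in[(1-\delta)\alpha,\ 1-\rho],\qquad\text{where }\rho=1-\max\{\alpha,\Phi(b)\}>0. \tag{2.3}$$

Let $U(\theta)$ be the principal's expected payoff. Reports are independent given $\theta$, so adding offense $i$ changes $U$ by

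$$1-L\Delta_iD_i(z),\qquad\text{with } z=x_j\text{ if }\theta_j=1,\text{ and } z=y_j\text{ if }\theta_j=0. \tag{2.4}$$

In particular,

$$U(1,1)+U(0,0)-U(1,0)-U(0,1)=-L\kappa\Delta_1\Delta_2. \tag{2.5}$$

Call offense $i$ *active* if $\Pr(\theta_i=1)>0$.

**Lemma 2.1.** *In every equilibrium:*

1. *The profile $\theta=(0,0)$ has positive probability, some offense is active, and $\Delta_1,\Delta_2>0$.*
2. *$\mathcal I(a)$ is strictly increasing in $a_i$ if offense $i$ is active, and does not depend on $a_i$ otherwise.*
3. *If $q(a)>0$ and $\mathcal I(a')>\mathcal I(a)$, then $q(a')=1$.*

*Proof.* Certain guilt would give $q\equiv1$, against Refinement 1. Certain innocence would give $q\equiv0$, against Refinement 2. So some offense is active, and $(0,0)$ is played and hence optimal. By (2.4), $L\Delta_iD_i(y_j)\ge1$, so $\Delta_i>0$.

For part 2, let $\ell_i(1)=x_i/y_i>1$ and $\ell_i(0)=(1-x_i)/(1-y_i)\in(0,1)$. The claim follows from

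$$\mathcal I(a)=\mathbb E\Big[\prod_{i:\,\theta_i=1}\ell_i(a_i)\ \Big|\ \bar\theta=1\Big]. \tag{2.6}$$

For part 3, the posterior is at least $\pi^*$ at $a$, and so exceeds $\pi^*$ at $a'$. ∎

## 3 Main Result

The parameters $b,c,\alpha,\pi^*$ and $\Phi$ are fixed from now on.

**Theorem 1 (Pei and Strulovici).** *Let $\delta\in(0,1)$. There is $\bar L$ such that every equilibrium with $L>\bar L$ satisfies:*

1. ***Negatively Correlated Offenses:*** *The principal's strategy has support exactly $\{(0,0),(1,0),(0,1)\}$. In particular, for $i=1,2$,*
$$\Pr(\theta_i=1\mid\theta_j=1)=0<\Pr(\theta_i=1\mid\theta_j=0).$$

*For each $\varepsilon>0$, there is $\bar L_\varepsilon$ such that every equilibrium with $L>\bar L_\varepsilon$ satisfies:*

2. ***Uninformative Reports:*** $\max_a\mathcal I(a)<1+\varepsilon$.
3. ***Failure of Deterrence:*** $\Pr(\bar\theta=1)>\pi^*-\varepsilon$.

The proof has four steps.

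**Step 1: Combining the Principal's and the Agent's Incentives.** For $t\in(0,1)$, define

$$\Lambda(t)=\frac{b+c-\Phi^{-1}(t)}{c\rho t}.$$

This function does not depend on $\delta$.

**Lemma 3.1.** *If $L>\Lambda(t)$, then $\Delta_i<t$ for every active offense $i$.*

*Proof.* At any profile that he plays with $\theta_i=1$, the principal does not gain by dropping offense $i$, so (2.4) is nonnegative. Average over $\theta_j$ conditional on $\theta_i=1$. Since $D_i$ is affine, this gives $L\Delta_iD_i(z_i^*)\le1$. By (2.1) and (2.3), $K_i(z_i^*)\ge\rho L\Delta_i-1$. Therefore

$$\Delta_i\le\Phi(\omega_i^*)\le\Phi(b+c-c\rho L\Delta_i).$$

If $\Delta_i\ge t$, then $t\le\Phi(b+c-c\rho Lt)$, which says that $L\le\Lambda(t)$. ∎

**Step 2: Informativeness and Deterrence.** We may assume $\varepsilon\le1$. Let

$$\bar L_\varepsilon=\Lambda\big(\varepsilon(1-\delta)\alpha/3\big).$$

For $L>\bar L_\varepsilon$, Lemma 3.1 and (2.3) give $\ell_i(1)=1+\Delta_i/y_i<1+\varepsilon/3$ for each active offense. By (2.6), $\mathcal I(a)<(1+\varepsilon/3)^2<1+\varepsilon$ for all $a$. This is statement 2.

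Refinement 2 implies $q(1,1)>0$. Writing $\pi=\Pr(\bar\theta=1)$, we get

$$\pi^*\le\Pr\big(\bar\theta=1\mid a=(1,1)\big)<\frac{(1+\varepsilon)\pi}{1+\varepsilon\pi}<\pi+\varepsilon.$$

This is statement 3.

**Step 3: The Principal Never Commits Both Offenses.** Define

$$w_0=\min\{\mu,\ b-2c/\rho\},\qquad m=\min_{w\in[w_0,b]}\big[\Phi(w)-\Phi(w-b/2)\big]>0,$$

and let

$$L>\bar L=\Lambda\Big(\min\Big\{\delta m,\ \frac{b\rho^2}{8c}\Big\}\Big).$$

Then, for every active offense $i$,

$$\omega_i^*-\omega_i^{**}\ge b/2\quad\Longrightarrow\quad\omega_i^*<w_0. \tag{3.1}$$

Otherwise $\omega_i^*\in[w_0,b]$ and $\Delta_i\ge\delta m$, contrary to Lemma 3.1.

Suppose that $\theta=(1,1)$ is played. Both offenses are then active, and both $(0,0)$ and $(1,1)$ are optimal. So (2.5) gives $\kappa\le0$. Label the agents so that $q_1\ge q_2$. Then $2q_1\ge q(1,1)>0$. Parts 2 and 3 of Lemma 2.1 give $q(1,1)=1$, and hence $q_1\ge1/2$.

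On $(0,1-\rho]$ we now have $D_1\ge\rho/2$, so

$$K_1\le\frac2\rho,\qquad |K_1'|=\frac{(1-q_1)(1-q_2)}{D_1^2}\le\frac4{\rho^2}.$$

The first bound gives $\omega_1^*\ge w_0$. Since $|z_1^*-z_1^{**}|\le\Delta_2<b\rho^2/(8c)$, the second gives $\omega_1^*-\omega_1^{**}>b/2$. This contradicts (3.1).

**Step 4: Both Offenses Are Active.** Keep $L>\bar L$, and suppose that only one offense, say offense 1, is active. I show that offense 2 would be strictly profitable.

Agent 1 has $z_1^*=z_1^{**}=y_2$, so $\omega_1^*-\omega_1^{**}=b$. By (3.1), $\omega_1^*<w_0$.

By Lemma 2.1, $\mathcal I(1,0)>\mathcal I(0,0)=\mathcal I(0,1)$. If $q_2>0$, it follows that $q_1=q(1,1)=1$. Then $K_1\equiv0$ and $\omega_1^*=b>w_0$, which is impossible. So $q_2=0$, and Refinement 2 for agent 2 gives $\kappa=q(1,1)-q_1>0$.

Since $U(1,0)=U(0,0)$, equation (2.5) gives $U(1,1)<U(0,1)$. By (P), $z_2^*=y_1$, while $z_2^{**}=y_1+\Pr(\theta_1=1)\Delta_1>y_1$. The function $K_2(z)=(1-q_1z)/(\kappa z)-1$ is strictly decreasing, so

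$$\omega_2^*-\omega_2^{**}<b=\omega_1^*-\omega_1^{**}. \tag{3.2}$$

Let $d_1=D_1(y_2)=q_1+\kappa y_2$ and $d_2=D_2(y_1)=\kappa y_1$. By (2.2),

$$\omega_1^*=b+c-\frac c{d_1},\qquad\omega_2^*=b+c-\frac{c(1-q_1y_1)}{d_2}.$$

Thus the following two inequalities are equivalent:

$$\omega_2^*<\omega_1^*,\qquad d_2<(1-q_1y_1)\,d_1. \tag{3.3}$$

If the first failed, (3.2) would give $\omega_2^{**}>\omega_1^{**}$, that is, $y_2>y_1$. But then $d_2<\kappa y_2=d_1-q_1\le(1-q_1y_1)d_1$, which is the second. So both hold.

The function $\Phi(w)-\Phi(w-b)$ is increasing for $w\le\mu$, and $\omega_2^*<\omega_1^*<\mu$. Using (3.2),

$$\Delta_2<\delta\big[\Phi(\omega_2^*)-\Phi(\omega_2^*-b)\big]<\delta\big[\Phi(\omega_1^*)-\Phi(\omega_1^*-b)\big]=\Delta_1.$$

Also $d_2<d_1$ by (3.3). Hence $L\Delta_2d_2<L\Delta_1d_1=1$, where the equality restates $U(1,0)=U(0,0)$. By (2.4), $U(0,1)>U(0,0)$, which contradicts the optimality of $(0,0)$.

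Lemma 2.1 and Steps 3 and 4 give statement 1. This completes the proof of Theorem 1. ∎

**Remark 1:** The threshold $\bar L$ computed at $\delta_0$ works for all $\delta\ge\delta_0$, since the proof only needs $\Delta_i<\min\{\delta m,b\rho^2/(8c)\}$ for active offenses. So statement 1 also holds when $\delta\to1$ is taken before $L\to\infty$. Likewise, $\bar L_\varepsilon$ computed at $\delta_0$ works for all $\delta\le\delta_0$.

**Remark 2:** For fixed $\delta$, PS's characterization of conviction probabilities (their Lemma 3.1) now follows as a by-product. Let $L>\bar L$, so that both offenses are active. If $q(1,1)=1$ and $q_1\ge q_2$, then on the interval in (2.3),

$$D_1(z)\ge\min\{z,1-z\}\ge\eta:=\min\{\rho,(1-\delta)\alpha\}.$$

The last paragraph of Step 3, with $\eta$ replacing $\rho/2$ there and in $w_0$, $m$ and the bound on $\Delta_2$, gives a contradiction for large $L$. So $q(1,1)<1$, and Lemma 2.1 gives $q_1=q_2=0$.

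## 4 Robustness to the Fraction of Behavioral Agents

The threshold $\bar L_\varepsilon$ of Step 2 diverges as $\delta\to1$. Whether this can be avoided depends on whether a lone accusation can convict.

**Proposition 1.** *For each $\varepsilon>0$ there is $L'_\varepsilon$ such that, for all $L>L'_\varepsilon$ and all $\delta\in(0,1)$, statements 2 and 3 of Theorem 1 hold in every equilibrium with $q(1,0)=q(0,1)=0$.*

The proof is in Appendix A. This is the class of equilibria analyzed in PS's Appendix C. By Remark 2, it contains all equilibria when $L$ is large given $\delta$. When $\delta$ is close to 1 given $L$, there are others.

**Proposition 2.** *For each $\varepsilon>0$ there is $L_0$ with the following property. For every $L>L_0$ and all $\delta$ sufficiently close to 1 (depending on $L$), there is a symmetric equilibrium in which $q(1,1)=1$, $q(1,0)=q(0,1)\in(0,1/2)$,*

$$\mathcal I(1,1)>1/\varepsilon\qquad\text{and}\qquad\Pr(\bar\theta=1)<\varepsilon.$$

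The proof is in Appendix B. It follows that no threshold $\bar L_\varepsilon$ for small $\varepsilon$ can serve all $\delta$ and all equilibria.

In this equilibrium a lone accusation rarely convicts, but a second accusation is far rarer still. Each agent therefore acts almost as if she were the only witness. The mechanism of PS's single-witness benchmark (their Proposition 1) then makes her report highly informative, even though offenses remain negatively correlated.

## 5 Concluding Remarks

**The Role of Negative Correlation:** Steps 1 and 2 never use the correlation between offenses. With a fixed behavioral fraction, a large punishment makes reports respond so little to offenses that behavioral noise hides the response. Conversely, Proposition 2 shows that negative correlation alone does not make reports uninformative. When behavioral agents are very rare, the outcome depends on whether the judge insists on corroboration.

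## Appendix A: Proof of Proposition 1

Assume $\varepsilon\le1$. Statement 3 follows from statement 2 as in Step 2, so it suffices to bound $\mathcal I$. By Remark 1, one threshold covers all $\delta\le1/2$, and another ensures statement 1 for all $\delta\ge1/2$. Consider the latter case.

Since $q_1=q_2=0$, we have $\kappa=q(1,1)\in(0,1]$. The principal's indifference conditions read $L\kappa\Delta_1y_2=L\kappa\Delta_2y_1=1$. Thus $\Delta_1/y_1=\Delta_2/y_2$. Call this ratio $\lambda$. By (2.6), $\max_a\mathcal I(a)=1+\lambda$.

Label the agents so that $y_1\ge y_2$. Since $z_1^*=y_2$, we have $\omega_1^*=b+c-c/(\kappa y_2)\le b+c-c/y_1$. Hence

$$\lambda\le\frac{\Phi(b+c-c/y_1)}{y_1}.$$

As $\Phi$ is normal, the right side tends to 0 with $y_1$. So there is $\bar y\in(0,1)$, independent of $\delta$ and $L$, such that $\lambda<\varepsilon$ whenever $y_1\le\bar y$. If instead $y_1>\bar y$, Lemma 3.1 gives $\lambda<\varepsilon$ once $L>\Lambda(\varepsilon\bar y)$. ∎

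## Appendix B: Proof of Proposition 2

I use the Poincaré–Miranda theorem (Miranda 1940; see Vrahatis 1989). Let $F_1,F_2$ be continuous real functions on a closed rectangle. Suppose that each $F_k$ is negative where the $k$th coordinate is smallest and positive where it is largest. Then $F_1$ and $F_2$ have a common zero.

**Constants:** Write $O(p)=p/(1-p)$ and $R=\max\{1,2O(\pi^*)\}/\varepsilon$. Since $\Phi$ is normal, there is $W<b-c$ such that $G=\Phi$ satisfies

$$(b-w)\,O(G(w))<c,\qquad(b-w)^2\,O(G(w))<\frac{bc}2,\qquad G(w)>R\,G(w-b/2) \tag{B.1}$$

for all $w\le W$. Let

$$L_0=\frac{4(b+c-W)}{c\,[\Phi(W)-\Phi(W-b/2)]}.$$

Fix $L>L_0$ and choose $V<W$ with $L\Phi(V)<1$. As $\delta\to1$, $\Psi\to\Phi$ uniformly. So for all $\delta\ge1/2$ close enough to 1, $G=\Psi$ satisfies (B.1) on the compact interval $[V,W]$. Fix such a $\delta$.

**Candidate Strategies:** For $(w,g)\in[V,W]\times[b/2,b]$, let both agents use the cutoffs $\omega^*=w$ and $\omega^{**}=w-g$. Set $x=\Psi(w)$ and $y=\Psi(w-g)$, and define $r$ and $\pi$ by

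$$O(r)=\frac c{b-w}-O(y),\qquad O(\pi)=\frac{O(\pi^*)}J,\qquad\text{where } J=\frac12\Big(\frac xy+\frac{1-x}{1-y}\Big).$$

By (B.1) and $w<b-c$, we have $0<O(r)<1$, so $r\in(0,1/2)$.

The judge uses $q(0,0)=0$, $q_1=q_2=r$ and $q(1,1)=1$. Both refinements hold, and $\kappa=1-2r>0$. The principal commits each single offense with probability $\pi/2$, and no offense otherwise. Bayes' rule then gives

$$z^*=y,\qquad z^{**}=y+\frac\pi{2-\pi}(x-y)\in(y,x).$$

Moreover, $\mathcal I(0,0)<\mathcal I(1,0)=\mathcal I(0,1)=J<\mathcal I(1,1)=x/y$. The posterior after one accusation is exactly $\pi^*$, so the judge obeys APP.

For this conviction rule,

$$D(z)=r(1-z)+z(1-r),\qquad K(z)=\frac{(1-r)(1-z)}{D(z)}=\frac1{O(r)+O(z)}.$$

Hence $K(y)=(b-w)/c$, and the cutoff $w$ satisfies (2.2).

**The Remaining Conditions:** Define the continuous functions

$$F_1(w,g)=L(x-y)D(y)-1,\qquad F_2(w,g)=g-b+c\,\big[K(y)-K(z^{**})\big].$$

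If $F_1=0$, the principal is indifferent between zero and one offense, and by (2.5) two offenses are strictly worse. If $F_2=0$, then $w-g=-cK(z^{**})$, so the lower cutoff also satisfies (2.2).

At $w=V$, we have $F_1\le L\Phi(V)-1<0$. At $w=W$,

$$D(y)=\frac{1-ry}{1+K(y)}\ge\frac c{2(b+c-W)},\qquad x-y\ge\frac{\Phi(W)-\Phi(W-b/2)}2,$$

so $F_1\ge L/L_0-1>0$. On the whole rectangle, (B.1) gives

$$0<c\,\big[K(y)-K(z^{**})\big]=cK(y)K(z^{**})\big[O(z^{**})-O(y)\big]\le\frac{(b-w)^2\,O(x)}c<\frac b2.$$

So $F_2<0$ at $g=b/2$, and $F_2>0$ at $g=b$. The Poincaré–Miranda theorem yields a common zero. At that point the principal and the agents best respond, and

$$\mathcal I(1,1)=\frac xy>R\ge\frac1\varepsilon,\qquad\pi<O(\pi)<\frac{2O(\pi^*)}R\le\varepsilon.$$

**Properness:** Each value of $\theta_i$ and each report profile has positive probability. This is the criterion by which PS certify properness (their Supplementary Appendix J.1).

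One can also exhibit the trembles. Let the principal play $(1,1)$ with small probability $\tau$, and let the judge err with probability $\tau$ after $a=(0,0)$ and after $a=(1,1)$. Since $y<1/2$ by (B.1), raising $r$ by $\tau/(1-2y)$ preserves the principal's indifference. A vanishing change in $\pi$ preserves the judge's. The agents' optimal cutoffs move continuously, so their two kinds of error can be given positive, vanishing probabilities that leave $x$ and $y$ unchanged. Each information set then has at most one inferior action, and its probability vanishes with $\tau$. ∎
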